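\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\W}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\poly}{poly}

\title{Sparse Interpolation in Multivariate Chebyshev Bases\\ from $2r$ Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A root system of rank $n$, with Weyl group $\W$, gives rise to two bases of generalized Chebyshev polynomials in $n$ variables. Hubert and Singer recover a linear combination of $r$ elements of either basis from at most $2(|\W|r)^2\log^{2n-2}r$ evaluations. We show that $2r$ explicit rational points suffice, for every root system and every field of characteristic zero, with no bound on the degree. No smaller set of points has this property. For rational coefficients the recovery is deterministic and takes time polynomial in the rank, the sparsity, the degree and the size of the coefficients, up to a factor $2^n$ for evaluating the polynomials of the first kind.
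\end{abstract}

\tableofcontents

\section{Introduction}

A polynomial is \emph{$r$-sparse} in a basis if it is a linear combination of at most $r$ basis elements. \emph{Sparse interpolation} asks for these elements and their coefficients when the polynomial is accessible only through its values. In this article $r$ is known, but no bound on the degree or on the coefficients is given.

The bases we consider are the generalized Chebyshev polynomials of the first and second kind attached to a root system of rank $n$ \cite{HW,HS}. Those of the first kind express the orbit sums of the Weyl group $\W$ in terms of the fundamental invariants. Those of the second kind do the same for the irreducible characters of the associated Lie algebra.

For the monomial basis, Ben-Or and Tiwari \cite{BT} adapted Prony's method so as to use $2r$ fixed points, and showed this number to be necessary. Lakshman and Saunders \cite{LS} obtained $2r$ for the classical univariate Chebyshev polynomials. A common framework for such methods is in \cite{KRO}. The case of an arbitrary root system is due to Hubert and Singer \cite{HS}. Their algorithm rests on invariant Hankel operators, and they bound its number of evaluations by $2(|\W|r)^2\log^{2n-2}r$. One can also expand the orbits into monomials and apply \cite{BT}, which takes $2|\W|r$ evaluations.

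Another line of work isolates leading monomials. Barvinok and Fomin \cite{BF} gave a randomized algorithm for the Schur basis. Mukhopadhyay and Qiao \cite{MQ} gave a deterministic one for a class of triangular bases that includes the Schubert polynomials. It assumes integer coefficients and a degree bound, and its number of evaluations is polynomial in $n$, $r$ and that bound.

Our main result, Theorem~\ref{main}, is that the least number of fixed points that determine all $r$-sparse sums of generalized Chebyshev polynomials is exactly $2r$, whatever the root system. Our points are rational, do not depend on the degree, and are computed in time polynomial in $n$ and $r$. For rational coefficients, and by linearity for number fields, we recover the sum in deterministic polynomial time once the basis can be evaluated. For the second kind this gives an algorithm that is polynomial in all parameters, including the rank. The method also gives $2r$ for the Schur and Schubert bases (Corollary~\ref{schur}). If points may depend on earlier values, the least number of evaluations over $\Q$ is $r+1$ or $r+2$ (Proposition~\ref{adaptive}).

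The proof uses the fact that a single rational point can have unrelated prescribed behaviours at different primes. At each of $2nr^2$ odd primes, our points make every basis element have the valuation of its leading monomial. Each of these primes orders the weights by a different linear form, and any $2r$ weights are told apart by one of the forms. This gives uniqueness. At the prime $2$, the same points make the evaluation matrix congruent to a Vandermonde matrix to high precision. An approximate Prony step then certifies one term of the sum, which we eliminate exactly before repeating. This works up to a degree $D$ that is exponential in $nr$. Beyond $D$, a search guided by the odd primes succeeds in about $D$ steps, which is now polynomial in the degree.

Several ingredients are borrowed. The triangularity condition is essentially that of \cite{BF,MQ}. The linear forms are those of Klivans and Spielman \cite{KS}, also used in \cite{MQ}. Reading exponents by Kronecker substitution and a discrete logarithm in a group of smooth order follows \cite{Ka,PH}. Computation modulo prime powers appears in sparse interpolation of monomials in \cite{AKP}.

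Section~\ref{sec:cheb} recalls the generalized Chebyshev polynomials and isolates the property we need. Section~\ref{sec:interp} constructs the points, proves uniqueness, and gives the main algorithm and theorem. The two subroutines that find the support are in Section~\ref{sec:support}. Section~\ref{sec:final} discusses limitations.

\section{Chebyshev polynomials}\label{sec:cheb}

Throughout, $\K$ is a field of characteristic zero. For $\alpha,\beta\in\Z^n$ we write $\alpha\cdot\beta=\sum_i\alpha_i\beta_i$ and $\|\beta\|=\max_i|\beta_i|$. Time is counted in bit operations. The symbol $\poly$ stands for a polynomial that does not depend on the root system.

\subsection{Root systems and generalized Chebyshev polynomials}

We follow the conventions of \cite{HS}. Fix a reduced crystallographic root system of rank $n$, given by its Dynkin diagram. Let $\rho_1,\dots,\rho_n$ be its simple roots, $\omega_1,\dots,\omega_n$ its fundamental weights and $\W$ its Weyl group. The $\omega_i$ identify the weight lattice with $\Z^n$ and the dominant weights with $\N^n$. Put
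\[
\Theta_\beta=\sum_{A\in\W}x^{A\beta},\qquad
\Upsilon_\beta=\sum_{A\in\W}\det(A)\,x^{A\beta},\qquad
\vartheta=(\Theta_{\omega_1},\dots,\Theta_{\omega_n}).
\]
For $\beta\in\N^n$, let $\W_\beta$ be its stabilizer and $\Xi_\beta$ the irreducible character of highest weight $\beta$. Weyl's formula reads $\Upsilon_\delta\,\Xi_\beta=\Upsilon_{\beta+\delta}$, where $\delta=\omega_1+\dots+\omega_n$. The \emph{Chebyshev polynomials of the first and second kind} are the $T_\beta,U_\beta\in\Q[X_1,\dots,X_n]$ defined by
\[
T_\beta(\vartheta(x))=\Theta_\beta(x),\qquad U_\beta(\vartheta(x))=\Xi_\beta(x).
\]
Each of the two families is a basis of $\K[X]=\K[X_1,\dots,X_n]$.

\subsection{Unitriangular families}

\begin{definition}
Let $\eta_1,\dots,\eta_n\in\Z^n$ be linearly independent, and let $\kappa=\max_i\|\eta_i\|$. A family $(\phi_\beta)_{\beta\in\N^n}$ of Laurent polynomials with integer coefficients is \emph{unitriangular} for $\eta$ if $x^\beta$ has coefficient $1$ in $\phi_\beta$, and every monomial $x^\nu$ of $\phi_\beta$ satisfies $\eta_i\cdot\nu\le\eta_i\cdot\beta$ for all $i$.
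\end{definition}

\begin{proposition}\label{tri}
The families $\Theta_\beta/|\W_\beta|$ and $\Xi_\beta$ are unitriangular for the same vectors $\eta_i\in\N^n$, with $\kappa=O(n^2)$.
\end{proposition}

\begin{proof}
In both families the coefficients are integers and $x^\beta$ has coefficient $1$. For every monomial $x^\nu$, the difference $\beta-\nu$ is a nonnegative integer combination of simple roots \cite[\S13.2, \S20.2]{Hu}. Let $h_i$ be the determinant of the Cartan matrix of the irreducible component containing $\rho_i$. Define $\eta_i$ by $\eta_i\cdot\rho_i=h_i$ and $\eta_i\cdot\rho_l=0$ for $l\ne i$. Then $\eta_i\cdot(\beta-\nu)\ge0$, and $\eta_i$ is integral by Cramer's rule. Finally $h_i\le n+1$, and the entries of an inverse Cartan matrix are nonnegative and $O(n)$ \cite[Planches I--IX]{Bo}.
\end{proof}

\subsection{Evaluating the basis}

\begin{lemma}\label{cost}
Let $x\in(\Q^*)^n$ have bit size $\sigma$, and let $\beta\in\N^n$ with $\|\beta\|\le d$. Then $|\W_\beta|$, $\vartheta(x)$ and $\Upsilon_\beta(x)$ can be computed in time $\poly(n,d,\sigma)$. The number $\Theta_\beta(x)$ has bit size $\poly(n,d,\sigma)$ and can be computed in time $2^n\poly(n,d,\sigma)$.
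\end{lemma}

\begin{proof}
The group $\W_\beta$ is the Weyl group of the subdiagram $\{i\mid\beta_i=0\}$, so its order is read from the classification. Both $\Theta_\beta$ and $\Upsilon_\beta$ are products over the irreducible components. On an exceptional component they have a bounded number of terms.

On a classical component write $\beta=\sum l_i\varepsilon_i$ in the standard coordinates \cite{Bo}, with $l_i\in\N$ in type $A$. Put $t_j=x^{\varepsilon_j}$, $M=[t_j^{l_i}]$ and $M^\pm=[t_j^{l_i}\pm t_j^{-l_i}]$. Since $\W$ acts by permutations, signed permutations or evenly signed permutations, we have
\[
\begin{array}{c|c|c}
\text{type}&\Theta_\beta&\Upsilon_\beta\\\hline
A&\per M&\det M\\
B,\ C&\per M^+&\det M^-\\
D&\frac12(\per M^++\per M^-)&\frac12(\det M^++\det M^-).
\end{array}
\]
If the $l_i$ lie in $\frac12+\Z$, we multiply column $j$ by $t_j^{1/2}$ and divide the result by the weight monomial $x^{\frac12\sum\varepsilon_j}$, so that no square root is needed. All entries have polynomial bit size, hence so do the determinants and permanents. Determinants take polynomial time, and permanents take time $2^n\poly$ by Ryser's formula \cite{Ry}.

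Up to the factor $|\W_{\omega_i}|$, the invariant $\Theta_{\omega_i}$ is an elementary symmetric function of the $t_j$ or of the $t_j+t_j^{-1}$, unless $\omega_i$ is a spin weight. In that case it is $\pi_+$ or $\frac12(\pi_+\pm\pi_-)$, where $\pi_\pm=\prod_j(t_j^{1/2}\pm t_j^{-1/2})$. All of these take polynomial time.
\end{proof}

\section{Sparse multivariate interpolation}\label{sec:interp}

We fix $r\ge1$ and a family $(\phi_\beta)$ that is unitriangular for $\eta$. We return to Chebyshev polynomials in Section~\ref{sec:main}.

\subsection{The evaluation points}

Set
\[
J=2nr^2,\qquad b=nr\lceil\log_2(2rJ)\rceil,\qquad D=2^b,\qquad N=nb+2,\qquad L=4r^2N.
\]
Let $p_1<\dots<p_J$ be the first $J$ odd primes and $v_1,\dots,v_J$ their valuations on $\Q$. Let $v$ be the $2$-adic valuation and $\cO=\{a\in\Q\mid v(a)\ge0\}$. Congruences modulo powers of $2$ are taken in $\cO$. Define
\[
\mu_j=\sum_{i=1}^n\,(j^{\,i-1}\bmod p_J)\;\eta_i\ \in\Z^n,\qquad 1\le j\le J.
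\]
The residues are taken in $\{1,\dots,p_J-1\}$, which is possible since $p_J>J$. We say that the index $j$ \emph{separates} a set $B\subset\N^n$ if $\beta\mapsto\mu_j\cdot\beta$ is injective on $B$.

\begin{lemma}\label{forms}
\begin{enumerate}
\item Any $n$ of the vectors $\mu_1,\dots,\mu_J$ are linearly independent.
\item A set with $m$ elements is separated by all but at most $(n-1)\binom m2$ indices.
\item If $x^\nu$ is a monomial of $\phi_\beta$ and $\nu\ne\beta$, then $\mu_j\cdot(\beta-\nu)\ge1$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the basis $\eta$, the coordinates of $n$ of the $\mu_j$ form an invertible Vandermonde matrix modulo $p_J$. This proves 1. A nonzero vector is therefore orthogonal to at most $n-1$ of the $\mu_j$, which proves 2. For 3, the integers $\eta_i\cdot(\beta-\nu)$ are nonnegative and not all zero.
\end{proof}

By the Chinese remainder theorem there are integers $1\le m_i\le 2^Np_1\cdots p_J$ such that
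\[
m_i\equiv1\pmod{p_1\cdots p_J},\qquad m_i\equiv5^{D^{i-1}}\prod_jp_j^{\mu_{j,i}}\pmod{2^N}.
\]
Put $\zeta_i=m_i\prod_jp_j^{-\mu_{j,i}}$. Thus $v_j(\zeta_i)=-\mu_{j,i}$ and $\zeta_i\equiv5^{D^{i-1}}\pmod{2^N}$. The evaluation points are
\begin{equation}\label{points}
\xi_k=\bigl(2^{-L\mu_{1,1}}\zeta_1^k,\ \dots,\ 2^{-L\mu_{1,n}}\zeta_n^k\bigr),\qquad k\ge1.
\end{equation}
We have $p_J=O(J\log J)$ and $\|\mu_j\|\le n\kappa p_J$, and $5^{D^{i-1}}\bmod 2^N$ is found by repeated squaring. Hence $\xi_1,\dots,\xi_{2r}$ can be computed in time $\poly(n,r,\kappa)$. We shall use the notation
\[
z_\beta=\zeta^\beta,\qquad c_\beta(k)=2^{L\,\mu_1\cdot\beta}\,\phi_\beta(\xi_k).
\]

\begin{lemma}\label{columns}
Let $\beta\in\N^n$ and $k\ge1$.
\begin{enumerate}
\item $v_j(c_\beta(k))=-k\,\mu_j\cdot\beta$ for $1\le j\le J$.
\item $z_\beta$ is a unit of $\cO$, and $c_\beta(k)\equiv z_\beta^k\pmod{2^L}$.
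\item The map $\beta\mapsto z_\beta\bmod 2^N$ is injective on $\{\beta\in\N^n\mid\|\beta\|<D\}$, and can be inverted in time $\poly(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi_\beta=x^\beta+\sum_{\nu\ne\beta}e_\nu x^\nu$ with $e_\nu\in\Z$. Then
\[
c_\beta(k)=z_\beta^k+\sum_{\nu\ne\beta}e_\nu\,2^{L\,\mu_1\cdot(\beta-\nu)}\,z_\nu^k .
\]
Here $v_j(z_\nu)=-\mu_j\cdot\nu$ and $v(z_\nu)=0$. By Lemma~\ref{forms}.3, each term of the sum has larger $p_j$-adic valuation than $z_\beta^k$ and is divisible by $2^L$. This proves 1 and 2.

For $\|\beta\|<D$ we have $z_\beta\equiv5^e\pmod{2^N}$, where $e=\sum_i\beta_iD^{i-1}<D^n=2^{N-2}$. The congruences $5^{2^l}\equiv1+2^{l+2}\pmod{2^{l+3}}$ show that $5$ has order $2^{N-2}$ modulo $2^N$. They also give the binary digits of $e$ one after another, starting with the lowest. The $\beta_i$ are the digits of $e$ in base $D$.
\end{proof}

\subsection{Determining a sparse sum from its values}

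\begin{lemma}\label{minors}
Let $1\le k_1<\dots<k_m$ be integers and let $\beta_1,\dots,\beta_m\in\N^n$.
\begin{enumerate}
\item If $\mu_j\cdot\beta_1<\dots<\mu_j\cdot\beta_m$, then $v_j\bigl(\det[c_{\beta_i}(k_l)]_{l,i}\bigr)=-\sum_ik_i\,\mu_j\cdot\beta_i$.
\item If $m\le2r$ and the $\beta_i$ are distinct, then $\det[c_{\beta_i}(k_l)]_{l,i}\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{columns}.1, the term of the determinant indexed by a permutation $\pi$ has valuation $-\sum_ik_{\pi(i)}\,\mu_j\cdot\beta_i$. Both sequences are strictly increasing, so by the rearrangement inequality the identity is the only permutation that minimizes this. This proves 1. Since $(n-1)\binom{2r}2<J$, some index separates any given set of at most $2r$ weights. Hence 2 follows from 1 after reordering the columns.
\end{proof}

Consider $f=\sum_{\beta\in B}a_\beta\phi_\beta$ with $a_\beta\in\K^*$ and $|B|\le r$. We call $B$ the \emph{support} of $f$. We regard $c_\beta$ and $y=(f(\xi_k))_k$ as vectors indexed by $1\le k\le2r$. Then
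\begin{equation}\label{data}
y=\sum_{\beta\in B}\tilde a_\beta\,c_\beta,\qquad\text{where }\ \tilde a_\beta=2^{-L\,\mu_1\cdot\beta}a_\beta .
\end{equation}
A set $S\subset\N^n$ \emph{fits} $y$ if $|S|\le r$ and $y$ lies in the span of the $c_\gamma$, $\gamma\in S$.

\begin{proposition}\label{unique}
A set $S$ with $|S|\le r$ fits $y$ if and only if $B\subset S$. In that case \eqref{data} is the only expression of $y$ in the $c_\gamma$, $\gamma\in S$. In particular $y$ determines $f$.
\end{proposition}

\begin{proof}
The set $B\cup S$ has at most $2r$ elements. By Lemma~\ref{minors}.2 the corresponding vectors $c_\gamma$ are linearly independent over $\Q$, hence over $\K$.
\end{proof}

\subsection{Sparse interpolation in a unitriangular family}

Now let $\K=\Q$. Section~\ref{sec:support} provides two subroutines.
\begin{itemize}
\item \textsf{NextWeight}$(y,S)$ either fails or returns some $\beta\notin S$ with $\|\beta\|<D$. If $S\subsetneq B$ and all elements of $B$ have norm less than $D$, it returns an element of $B\setminus S$. It uses only $y$ and the $c_\gamma$, $\gamma\in S$, and takes polynomial time (Proposition~\ref{small}).
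\item \textsf{Search}$(y,d')$ either fails or returns a set that fits $y$. It succeeds if all elements of $B$ have norm at most $d'$. It uses at most $D$ vectors $c_\gamma$, all with $\|\gamma\|\le d'$, and $O(D)$ steps of polynomial cost (Proposition~\ref{large}).
\end{itemize}
Here ``polynomial'' refers to $n$, $r$, $\kappa$, the norms of the weights whose vectors $c_\gamma$ are used, and the bit sizes of $y$ and of these vectors.

\begin{algorithm}\label{alg:main}\textsf{Interpolation}

\noindent\textsc{Input:} $r$ and the values $y(k)=f(\xi_k)\in\Q$, $1\le k\le2r$, of an $r$-sparse sum $f$.

\noindent\textsc{Output:} The pairs $(a_\beta,\beta)$, $\beta\in B$.
\begin{enumerate}
\item Set $S=\emptyset$. While $|S|<r$ and $S$ does not fit $y$, add \textsf{NextWeight}$(y,S)$ to $S$. Leave the loop if a call fails.
\item If $S$ does not fit $y$, run \textsf{Search}$(y,d')$ for $d'=D,2D,4D,\dots$ until it returns a set. Call this set $S$.
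\item Solve $y=\sum_{\gamma\in S}\tilde a_\gamma c_\gamma$. Return the pairs $(2^{L\,\mu_1\cdot\gamma}\tilde a_\gamma,\ \gamma)$ with $\tilde a_\gamma\ne0$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{general}
Algorithm~\ref{alg:main} is correct. Let $d$ be the least positive integer with $\|\beta\|\le d$ for all $\beta\in B$. The algorithm needs $\poly(r,d)$ values $\phi_\gamma(\xi_k)$ of basis elements, all with $\|\gamma\|\le2d$. Apart from computing these, it takes time polynomial in $n$, $r$, $d$, $\kappa$ and the bit sizes of $y$ and of these values. If $d<D$, it needs only the at most $2r^2$ values with $\gamma\in B$.
\end{theorem}

\begin{proof}
Step 3 is reached only with a set that fits $y$, so any output is correct by Proposition~\ref{unique}.

If $d<D$, every call in Step 1 adds a new element of $B$. The loop ends with $S=B$, and Step 2 is skipped.

If $d\ge D$, Step 1 makes at most $r$ calls and meets only weights of norm less than $D\le d$. Step 2 stops at the latest with the first $d'\ge d$, which is less than $2d$. It thus runs \textsf{Search} at most $\log_2(2d)$ times. As $D\le d$, each run uses at most $d$ vectors $c_\gamma$ and $O(d)$ steps of polynomial cost.
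\end{proof}

\subsection{Sparse interpolation with Chebyshev polynomials of both kinds}\label{sec:main}

Take $\eta$ from Proposition~\ref{tri} and $\xi_k$ from \eqref{points}. Define
\[
X^{(k)}=\vartheta(\xi_k)\in\Q^n,\qquad1\le k\le2r .
\]
These points depend only on the root system and on $r$. By Lemma~\ref{cost} they can be computed in time $\poly(n,r)$.

\begin{theorem}\label{main}
Fix a root system of rank $n$ and one of the bases $(T_\beta)$, $(U_\beta)$ of $\K[X]$.
\begin{enumerate}
\item Every $r$-sparse $F\in\K[X]$ is determined by the $2r$ values $F(X^{(1)}),\dots,F(X^{(2r)})$. It can be recovered from them by finitely many field operations and zero tests.
\item No set of fewer than $2r$ points of $\K^n$ determines all $r$-sparse polynomials.
\item Let $F$ have rational coefficients of bit size at most $\tau$ and weights of norm at most $d$. A deterministic algorithm, which is given neither $d$ nor $\tau$, recovers $F$ from these $2r$ values in time
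\[
\poly(n,r,d,\tau)\ \text{ for the second kind},\qquad 2^n\poly(n,r,d,\tau)\ \text{ for the first kind}.
\]
\item For any $\K$, suppose that the $2r$ values are given as rational combinations of $m$ elements of $\K$ that are linearly independent over $\Q$. Then $m$ runs of this algorithm recover $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi_\beta=\Theta_\beta/|\W_\beta|$ or $\phi_\beta=\Xi_\beta$, according to the kind. Then $f=F\circ\vartheta$ is $r$-sparse in the $\phi_\beta$ and $f(\xi_k)=F(X^{(k)})$. The sum $f$ has the same support as $F$. It has the same coefficients, up to the factors $|\W_\beta|$ for the first kind.

1. Apply Proposition~\ref{unique}. For the recovery, enumerate the $r$-element subsets of $\N^n$ until one fits $y$.

2. This is the argument of \cite{BT}. On fewer than $2r$ points, any $2r$ basis elements satisfy a nontrivial linear relation. Moving $r$ of its terms to the other side gives two distinct $r$-sparse polynomials with the same values.

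3. Apply Theorem~\ref{general}, with $\kappa=O(n^2)$. The values of the basis elements are supplied by Lemma~\ref{cost}. For the second kind we use $\Xi_\gamma(\xi_k)=\Upsilon_{\gamma+\delta}(\xi_k)/\Upsilon_\delta(\xi_k)$. The denominator is nonzero: $\Upsilon_\delta$ has the same monomials as $\Theta_\delta$, so by Lemma~\ref{forms}.3 its term $\xi_k^\delta$ is the only one of least $p_1$-adic valuation. Lemma~\ref{cost} also shows that these values, and hence $y$, have bit size $\poly(n,r,d,\tau)$.

4. Extend the $m$ elements $e_1,\dots,e_m$ to a basis of $\K$ over $\Q$, and expand the coefficients of $F$ in it. This gives $F=\sum_le_lF_l$, where each $F_l\in\Q[X]$ is $r$-sparse. As the points are rational, the values of $F_l$ are the $l$-th coordinates of the values of $F$. By part 1, $F_l=0$ for the added basis elements. By part 3 we recover $F_1,\dots,F_m$.
\end{proof}

\begin{example}
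For the root system $\mathcal A_2$ we have $\rho_1=(2,-1)$, $\rho_2=(-1,2)$, $\eta_1=(2,1)$ and $\eta_2=(1,2)$. Let $r=2$. Then $J=16$, the odd primes are $3,\dots,59$, and $\mu_j=(2+j,\,1+2j)$. The other parameters are $D=2^{24}$, $N=50$ and $L=800$. Four values determine $aT_\alpha+a'T_\beta$, where the corresponding example in \cite[Section 3.2]{HS} uses ten. If the entries of $\alpha$ and $\beta$ are below $2^{24}$, two calls to \textsf{NextWeight} find them.
\end{example}

\begin{corollary}\label{schur}
A rational combination of at most $r$ Schur polynomials in $n$ variables can be recovered deterministically from its values at $2r$ points that depend only on $n$ and $r$. The time is polynomial in $n$, $r$, the degree and the bit size of the coefficients. The same holds for Schubert polynomials, given an oracle that evaluates them.
\end{corollary}

\begin{proof}
Let $\phi_\beta$ be the Schur polynomial $s_\beta$ if $\beta$ is a partition, and $x^\beta$ otherwise. This family is unitriangular for the forms $\eta_i\cdot\nu=\nu_1+\dots+\nu_i$. It is evaluated in polynomial time by the Jacobi--Trudi formula. The Schubert polynomials, indexed by their codes, are unitriangular for $\eta_i\cdot\nu=\nu_i+\dots+\nu_n$ \cite[Section 5]{MQ}. Their values have polynomial bit size \cite[Corollary 3]{MQ}. Apply Theorem~\ref{general}.
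\end{proof}

\subsection{Relative costs of the algorithms}

The following algorithms all use fixed points and need no degree bound.
\begin{center}
\begin{tabular}{l|l}
method&bound on the number of evaluations\\\hline
invariant Hankel operators \cite[Section 3.4]{HS}&$2(|\W|r)^2\log^{2n-2}r$\\
expansion into monomials, then \cite{BT}&$2|\W|r$\\
Theorem~\ref{main}&$2r$ (optimal)
\end{tabular}
\end{center}
The factor $|\W|$ is $(n+1)!$ for $\mathcal A_n$ and $696\,729\,600$ for $\mathcal E_8$.

The algorithm of \cite{HS} forms a Hankel matrix indexed by $\{\alpha\in\N^n\mid\prod_i(\alpha_i+1)\le r\}$. This set has at least $\binom n{\lfloor\log_2r\rfloor}$ elements, a number that is not polynomially bounded in $n$ and $r$. Algorithm~\ref{alg:main} handles only matrices of order at most $\max(n,2r)$.

A bit cost polynomial in $d$, and not in $\log d$, reflects the size of the data. Indeed the $\mu_j$ have positive entries here, so by Lemma~\ref{columns}.1 the denominator of $\phi_\beta(\xi_k)$ has at least $\|\beta\|$ bits.

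\section{Support of a sparse sum}\label{sec:support}

In this section $\K=\Q$, and $B$ and $y$ are as in \eqref{data}.

\subsection{Eliminating known terms}

Let $S=\{\gamma_1,\dots,\gamma_s\}$ with $s<r$. For $u\in\Q^{2r}$ and $1\le k\le2r-s$, define
\[
(E_Su)(k)=\det\bigl[\,c_{\gamma_1}(k+l)\ \ \cdots\ \ c_{\gamma_s}(k+l)\ \ u(k+l)\,\bigr]_{0\le l\le s}.
\]
The map $E_S$ is linear and vanishes on $c_\gamma$ for $\gamma\in S$. Therefore
\begin{equation}\label{elim}
E_Sy=\sum_{\beta\in B\setminus S}\tilde a_\beta\,E_Sc_\beta .
\end{equation}
If $\beta\notin S$ and $j$ separates $S\cup\{\beta\}$, Lemma~\ref{minors}.1 gives an integer $h_\beta$, independent of $k$, such that
\begin{equation}\label{affine}
v_j\bigl((E_Sc_\beta)(k)\bigr)=h_\beta-k\lambda_\beta,\qquad\text{where }\ \lambda_\beta=\mu_j\cdot\Bigl(\beta+\sum_{\gamma\in S}\gamma\Bigr).
\end{equation}

\subsection{Weights of norm less than $D$}

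The coefficients in \eqref{elim} have arbitrary $2$-adic valuations, so the error on one term can hide other terms entirely. We therefore extract only one term at a time, and certify it. For this we use all approximate recurrences of the sequence at once.

\begin{algorithm}\textsf{NextWeight}

\noindent\textsc{Input:} $y$ and a set $S$ with $s<r$ elements. Put $t=r-s$ and $z_S=\prod_{\gamma\in S}z_\gamma$.

\noindent\textsc{Output:} A weight $\beta\notin S$ with $\|\beta\|<D$, or failure if a step cannot be carried out.
\begin{enumerate}
\item Compute $u(k)=z_S^{-k}(E_Sy)(k)$ for $1\le k\le2t$, and $w=\min_kv(u(k))$. Fail if $u=0$.
\item Form the Hankel matrix $H=[\,2^{-w}u(i+l+1)\,]_{0\le i<t,\ 0\le l\le t}$ over $\cO$. Let $\cM$ be the module of polynomials in $\cO[Z]$ of degree at most $t$ whose coefficient vector is annihilated by $H$ modulo $2^{2r^2N}$. Compute generators of $\cM$ modulo $2^{2r^2N}$.
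\item Choose a generator $Q_0$ whose coefficient of $Z^t$ is a unit.
\item For $l\ge0$, let $R_l$ be the set of integers $0\le z<2^l$ such that $v(\theta-z)\ge l$ for some root $\theta\in\overline{\Q}_2$ of $Q_0$. Compute $R_{rN}$.
\item Choose $z\in R_{rN}$ such that $Q(z)\equiv0\pmod{2^{rN}}$ for every generator $Q$.
\item Return the weight $\beta\notin S$ with $\|\beta\|<D$ and $z_\beta\equiv z\pmod{2^N}$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{small}
\textsf{NextWeight} takes polynomial time on every input. If $S\subsetneq B$ and $\|\beta\|<D$ for all $\beta\in B$, it returns an element of $B\setminus S$.
\end{proposition}

\begin{proof}
\emph{Cost.} A Smith form of $H$ over $\Z/2^{2r^2N}\Z$ gives at most $t+1$ generators in Step 2. Step 4 proceeds digit by digit, as is usual for root finding over local rings \cite{BLQ}. Each root accounts for at most one element of $R_l$, so $|R_l|\le t$. We have $R_0=\{0\}$ and $R_{l+1}\subset R_l\cup(2^l+R_l)$. To test whether $z\in R_l$, expand $Q_0(z+2^lZ)=\sum q_iZ^i$. By the Newton polygon, this polynomial has a root of nonnegative valuation if and only if $\min_{i\ge1}v(q_i)\le v(q_0)$. Thus Step 4 needs at most $2trN$ such tests. Step 6 is Lemma~\ref{columns}.3.

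\emph{The sequence is close to an exponential sum.} Assume now the hypotheses of the second statement. By Lemma~\ref{columns}.3,
\begin{equation}\label{sep}
0\le v(z_\beta-z_\gamma)<N\qquad\text{for distinct }\beta,\gamma\in B .
\end{equation}
For $\beta\in B\setminus S$, let $V_\beta$ be the Vandermonde determinant of $z_{\gamma_1},\dots,z_{\gamma_s},z_\beta$. Then $v(V_\beta)<r^2N$ by \eqref{sep}. Lemma~\ref{columns}.2 gives
\[
(E_Sc_\beta)(k)\equiv(z_Sz_\beta)^kV_\beta\pmod{2^{4r^2N}}.
\]
With $g_\beta=\tilde a_\beta V_\beta\ne0$, equation \eqref{elim} becomes
\[
u(k)=\sum_{\beta\in B\setminus S}g_\beta\,(z_\beta^k+\epsilon_{\beta,k}),\qquad v(\epsilon_{\beta,k})\ge3r^2N .
\]
Choose $\alpha\in B\setminus S$ for which $w_0=v(g_\alpha)$ is least. Define a linear form $\Omega$ by $\Omega(Z^l)=u(l+1)$ for $0\le l<2t$. For every $P\in\cO[Z]$ of degree less than $2t$ we then have
\begin{equation}\label{approx}
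v\Bigl(\Omega(P)-\sum_{\beta\in B\setminus S}g_\beta z_\beta P(z_\beta)\Bigr)\ge w_0+3r^2N .
\end{equation}
A polynomial $Q\in\cO[Z]$ of degree at most $t$ lies in $\cM$ exactly when $v(\Omega(Z^iQ))\ge w+2r^2N$ for $0\le i<t$.

Put $\Pi=\prod_{\beta\in B\setminus S}(Z-z_\beta)$ and $\Pi_\alpha=\Pi/(Z-z_\alpha)$. Then $\deg\Pi\le t$, and $v(\Pi_\alpha(z_\alpha))<rN$ by \eqref{sep}. Taking $P=\Pi_\alpha$ in \eqref{approx} gives $v(\Omega(\Pi_\alpha))<w_0+rN$. Since $\Omega(\Pi_\alpha)$ is an $\cO$-linear combination of the $u(k)$, we get $u\neq0$ and
\begin{equation}\label{ww}
w_0\le w<w_0+rN .
\end{equation}

\emph{The module $\cM$ contains $\Pi$.} By \eqref{approx} and \eqref{ww}, every multiple $P\in\cO[Z]$ of $\Pi$ of degree less than $2t$ satisfies $v(\Omega(P))\ge w_0+3r^2N\ge w+2r^2N$. Hence $\cM$ contains $\Pi$ and $Z^{t-\deg\Pi}\Pi$. The latter is monic of degree $t$, so Step 3 succeeds.

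\emph{Every element of $\cM$ is small at $z_\alpha$.} Let $Q\in\cM$. As $\deg\Pi_\alpha<t$, we have $v(\Omega(\Pi_\alpha Q))\ge w+2r^2N\ge w_0+2r^2N$. By \eqref{approx}, the same lower bound $w_0+2r^2N$ holds for $v\bigl(g_\alpha z_\alpha\Pi_\alpha(z_\alpha)Q(z_\alpha)\bigr)$. Therefore
\[
v(Q(z_\alpha))\ge2r^2N-rN\ge r^2N .
\]

\emph{Conclusion.} The polynomial $Q_0$ has degree $t\le r$ and unit leading coefficient. So $v(Q_0(z_\alpha))$ is the sum of the $v(z_\alpha-\theta)$ over its roots, and one root has $v(z_\alpha-\theta)\ge rN$. The residue of $z_\alpha$ modulo $2^{rN}$ thus lies in $R_{rN}$ and passes the test of Step 5. Conversely, any $z$ that passes this test satisfies $v(\Pi(z))\ge rN$, because $\Pi\in\cM$. As $\Pi$ has at most $r$ factors, $v(z-z_\beta)\ge N$ for some $\beta\in B\setminus S$. Step 6 returns this $\beta$.
\end{proof}

\subsection{Weights of arbitrary norm}

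For a set $S$ with $s<r$ elements, put $u=E_Sy$ and
\[
\Lambda_j(S)=\Bigl\{v_j(u(k))-v_j(u(k+1))-\sum_{\gamma\in S}\mu_j\cdot\gamma\ \Bigm|\ 1\le k<2r-s,\ \ u(k)\,u(k+1)\ne0\Bigr\}.
\]
Call $\beta\in\N^n\setminus S$ a \emph{candidate} for $S$ if $\mu_j\cdot\beta\in\Lambda_j(S)$ for at least $n$ indices $j$. By Lemma~\ref{forms}.1, all candidates are found by solving at most
\begin{equation}\label{branch}
\binom Jn(2r-1)^n<(2rJ)^n
\end{equation}
nonsingular linear systems of order $n$.

\begin{lemma}\label{candidate}
If $S\subsetneq B$, some element of $B\setminus S$ is a candidate for $S$.
\end{lemma}

\begin{proof}
Let $j$ separate $B$, and put $m=|B\setminus S|$. By \eqref{affine}, the $p_j$-adic valuations of the $m$ terms of \eqref{elim} are affine functions of $k$ with distinct slopes $-\lambda_\beta$. Their minimum is concave and has at most $m-1$ corners. Away from the corners it is attained by only one function.

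There are $2r-s\ge2m$ admissible integers $k$, so at least $m+1$ of them have a unique minimizer. Two of these have the same minimizer $\beta$. The set of real $k$ at which $\beta$ is the unique minimizer is an interval, so it contains two consecutive admissible integers $k$ and $k+1$. At both, the valuation of $u$ is that of its term indexed by $\beta$. Hence $u(k)u(k+1)\ne0$ and $v_j(u(k))-v_j(u(k+1))=\lambda_\beta$. This means $\mu_j\cdot\beta\in\Lambda_j(S)$.

By Lemma~\ref{forms}.2, at least $J-(n-1)\binom r2>(n-1)r$ indices separate $B$. Each yields one of the at most $r$ elements of $B\setminus S$, so some element is obtained $n$ times.
\end{proof}

\begin{algorithm}\textsf{Search}

\noindent\textsc{Input:} $y$ and an integer $d'$.

\noindent\textsc{Output:} A set that fits $y$, or failure.
\begin{enumerate}
\item Traverse the following tree. The root is $\emptyset$. The children of a node $S$ with $|S|<r$ are the sets $S\cup\{\beta\}$, where $\beta$ is a candidate for $S$ and $\|\beta\|\le d'$.
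\item Return the first node that fits $y$. Fail if there is none.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{large}
\textsf{Search} visits at most $D$ nodes and solves at most $D$ linear systems to find candidates. It succeeds if $\|\beta\|\le d'$ for all $\beta\in B$.
\end{proposition}

\begin{proof}
Let $K=(2rJ)^n$, so that $K^r\le D$. By \eqref{branch}, there are at most $\sum_{i\le s}(K-1)^i\le K^s$ nodes of depth at most $s$. Taking $s=r$ bounds the number of nodes. Taking $s=r-1$ bounds the number of systems by $K^{r-1}K$. Under the hypothesis, Lemma~\ref{candidate} shows that every node $S\subsetneq B$ has a child contained in $B$. So $B$ is a node, and it fits $y$.
\end{proof}

Each node needs at most one new vector $c_\gamma$, one rank test, and at most $2r$ determinants with their valuations. This completes the proof of Theorems~\ref{general} and~\ref{main}.

\subsection{Adaptive evaluation}

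The lower bound of Theorem~\ref{main}.2 concerns points fixed in advance, as in \cite{HS}. Over $\Q$, one adaptive evaluation nearly halves the count, if we give up the bound on the running time. The idea of bounding the degrees of all sparse interpolants in terms of rational data is that of Borodin and Tiwari \cite{BoT}, who treated univariate monomials.

\begin{proposition}\label{adaptive}
In either Chebyshev basis, an $r$-sparse $F\in\Q[X]$ can be recovered deterministically from its values at $X^{(1)},\dots,X^{(r+1)}$ and at one more rational point computed from them. Every deterministic algorithm that evaluates at rational points needs at least $r+1$ evaluations on some input.
\end{proposition}

\begin{proof}
Let $B$ be the support of any $r$-sparse polynomial with the given $r+1$ values. Let $S\subsetneq B$ and $m=|B\setminus S|$. The given values determine $u(k)=(E_Sy)(k)$ for $k\le r+1-|S|$, in particular for $k\le m+1$.

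Let $j$ separate $B$, and write the numbers $\lambda_\beta$, $\beta\in B\setminus S$, of \eqref{affine} as $\lambda_1<\dots<\lambda_m$. The entries of $\mu_j$ are positive, so $\lambda_\beta\ge\|\beta\|$. Consider the $(m+1)\times m$ matrix $[(E_Sc_\beta)(k)]$, and let $\Delta_k$ be its minor without row $k$. By \eqref{affine} and the rearrangement argument of Lemma~\ref{minors}, all $\Delta_k$ are nonzero and $v_j(\Delta_{k+1})-v_j(\Delta_k)=\lambda_k$.

By \eqref{elim}, $(u(1),\dots,u(m+1))$ is a nonzero vector in the column span of this matrix. Hence $\sum_k(-1)^ku(k)\Delta_k=0$, and two nonzero terms, with indices $k<l$, have the same valuation. This gives
\[
v_j(u(k))-v_j(u(l))=\lambda_k+\dots+\lambda_{l-1}\ \ge\ \min_{\beta\in B\setminus S}\|\beta\| .
\]
The maximum of the left side, over all $j$ and all known nonzero $u(k)$ and $u(l)$, can be computed from $S$ and the given values. So every possible support is a node of a finite tree of depth at most $r$ that we can construct. By Lemma~\ref{minors}.2, each node carries at most one interpolant. List these finitely many polynomials, find an integer point at which they take distinct values, and evaluate $F$ there.

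For the lower bound, let $F$ have exactly $r$ terms, none of them constant, and suppose an algorithm evaluates it at no more than $r$ points. If the value vectors of its $r$ basis elements are linearly dependent, the coefficients can be changed without changing the values. Otherwise these vectors form a basis of $\Q^r$, and one of them can be exchanged for the value vector of the constant basis element. In both cases a different $r$-sparse polynomial gives the same answers.
\end{proof}

\section{Final Comments}\label{sec:final}

The number $2r$ is optimal over every field of characteristic zero. The bound on the running time needs exact data with rational coordinates, because the algorithm reads valuations. We make no claim about floating point data. For an abstract field, accessible only through field operations and zero tests, we prove termination but no polynomial bound. Our points have polynomial bit size, but for small $n$ and $r$ they are much larger than those of \cite{HS}. The parameters $J$, $N$ and $L$ were chosen to keep the proofs short.

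For the first kind, the factor $2^n$ comes only from the permanents of Lemma~\ref{cost}. It disappears whenever the values $\Theta_\beta(\xi_k)$ are supplied by other means.

Lemma~\ref{minors} applies to any $2r$ of the points $\xi_k$. Consequently $2r+2e$ values determine an $r$-sparse sum even if $e$ of them are wrong, since two sums consistent with the data agree at $2r$ points. Our algorithms use consecutive values, and we leave efficient recovery in this setting open. We also leave open whether the $r+2$ evaluations of Proposition~\ref{adaptive} can be combined with polynomial time.

\end{document}
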